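\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcounter{num}
\newenvironment{stmt}[1]{\medbreak\refstepcounter{num}\noindent\textsc{#1} \thenum. --- \itshape}{\par\medbreak}
\newenvironment{proof}[1][Proof]{\smallbreak\noindent\textsc{#1.} --- }{\quad$\blacksquare$\par\smallbreak}
\def\R{\mathbf R}
\def\C{\mathbf C}
\def\bk{\mathbf k}
\def\cB{\mathcal B}

\begin{document}

\begin{center}
{\LARGE A system with two inputs, three states\\ and a rational parametrization is flat\par}
\bigskip
{\large Un système à deux commandes et trois états,\\ rationnellement paramétrable, est plat\par}
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Suppose that the generic solution of a two-input system is a rational function of arbitrary functions and their derivatives. We prove that the system is flat, near generic points and with analytic flat outputs, if it has at most three states, or at most four states and is affine in the inputs. With more states, it is flat or equivalent to an affine system whose input distribution has an involutive derived distribution of rank $3$. Over the reals the bounds are optimal: an explicit system with four states, five in affine form, is rationally parametrizable and nowhere flat.

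\section*{Version française abrégée}

Un système à deux commandes qui admet un paramétrage rationnel est génériquement plat, à sorties plates analytiques, s'il a au plus trois états, ou au plus quatre s'il est affine (th.~\ref{main}). On abaisse l'ordre du paramétrage en passant d'une famille de génératrices d'une quadrique à l'autre, puis on remonte cette descente. Sur $\R$, ces bornes sont optimales (th.~\ref{sharp}). Le cas d'un paramétrage non rationnel n'est pas traité.

\section*{Introduction}

Monge's problem asks which underdetermined differential systems can be solved by formulas in arbitrary functions and their derivatives. Flat systems \cite{FLMR} are those for which such formulas can be inverted, and a long-standing question is whether every parametrizable system is flat. It is so for one input \cite{Cartan,CLM}, where the rational case is the Lüroth--Ritt theorem \cite{Ritt}. It is also so for affine systems with one state more than inputs \cite{CLM}, and for driftless systems with two inputs \cite{MR}. With two inputs, the flat outputs cannot in general be chosen rational \cite{Oll}.

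The first case left open is a single first order equation in three unknown functions, that is, three states and two inputs, together with affine systems with four states. Pomet \cite{Pomet} classified those whose flat outputs depend only on the state and input. Avanessoff and Pomet \cite{AP} excluded parametrizations of low order for the remaining ones.

A positive answer to the general question was announced in \cite{Che}, and for two inputs by Ollivier and Sadik \cite{OS}, who also asked for a version in differential algebra. Their proof rests on an assertion, Lemma 4\,c) of the English text, which depends on the coordinates. For instance $x_3'=(x_2'+2x_1)x_1'$ has the parametrization $x_1=-z_1'/z_2''$, $x_2=z_2$, $x_3=z_1+x_1x_2'+x_1^2$, and the coefficient $x_2'+2x_1$ depends on $z_1'$, contrary to that assertion.

We determine the number of states up to which their statement holds for real rational parametrizations, of any order. It holds up to three states (th.~\ref{main}) and fails for four (th.~\ref{sharp}). The plan of a descent on the order is theirs, and the starting point is the criterion of Rouchon and Sluis \cite{Rou,Sluis}. The quadric of prop.~\ref{hyp} is akin to the conformal geometry of third order equations \cite{Chern}, and its two rulings recall the twistor construction of \cite{AN}. The new point is that a step of the descent may enlarge the system, and that one can come back from such a step.

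\section{Flat and rationally parametrizable diffieties}

The ground field $\bk$ is $\R$, $\C$, $\R(t)$ or $\C(t)$. Functions are local and analytic, and may depend on $t$ only in the last two cases. Ranks and distributions are taken at fixed $t$. Open sets are shrunk without notice so that ranks are constant. The trivial diffiety $T^\mu$ has coordinates $z_j^{(l)}$, $1\le j\le\mu$, $l\ge0$, and $\bk\langle z\rangle$ is its field of rational functions.

\begin{stmt}{Definition}
Consider $x'=f(t,x,u)$, with $n$ states, two inputs and $\operatorname{rank}\partial f/\partial u=2$. This system is \emph{rationally parametrizable} if some $x\in\bk\langle z\rangle^n$ solves it on an open subset of $T^\mu$, in such a way that $x,u,u',\dots$ have independent differentials. Two systems are \emph{equivalent} if their diffieties are locally isomorphic. A system is \emph{flat} if it is equivalent to $T^2$.
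\end{stmt}

In the parametrizable case, $\bk\langle x\rangle$ is thus a subfield of $\bk\langle z\rangle$ of differential transcendence degree $2$. For an affine system $x'=f+u_1g_1+u_2g_2$, put $\Delta=\langle g_1,g_2\rangle$ and $\Delta^1=\Delta+[\Delta,\Delta]$. We say that the system is \emph{of Heisenberg type} if $\Delta^1$ has rank $3$ and is involutive.

\begin{stmt}{Theorem}\label{main}
Consider a rationally parametrizable system with two inputs and $n$ states. Put $N=n$ if it is affine and $N=n+1$ otherwise. Near the image of each point of a dense open subset of the domain of the parametrization, the system is flat, or equivalent to an affine system of Heisenberg type with at least $5$ and at most $N$ states.

In particular it is flat there if $n\le3$, or if it is affine and $n\le4$. For $\bk=\R$ or $\C$, the flat outputs do not depend on $t$.
\end{stmt}

\begin{stmt}{Theorem}\label{sharp}
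The real system
\begin{equation}\label{ex}
R^2y'=x'\left(\tfrac34R'^2-RR''\right)+x'^3,\qquad R>0,
\end{equation}
with states $R,R',x,y$ and inputs $R'',x'$, has a rational parametrization over $\R$. It has no real analytic flat output on any open set, even one depending on $t$. The same holds for the affine system with five states $R,R',x,x',y$.
\end{stmt}

A \emph{model} is a list $x$ of functions on $T^\mu$ that is the state of a two-input system, with $x,u,u',\dots$ independent. It is \emph{rational} if its entries lie in $\bk\langle z\rangle$. For given $(t,x)$, the values of $x'$ fill the \emph{velocity surface} $\Sigma_x$. The model is affine when this surface is a plane. We include $\partial_t$ in the drift $f$.

Choose a variable, say $z_1$, that occurs in the parametrization. Write $z=z_1$ and $\partial_l=\partial/\partial z^{(l)}$. The \emph{order} of a list of functions is the largest $l$ such that $\partial_l$ does not kill it. We have
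\begin{equation}\label{comm}
\partial_l(g')=(\partial_lg)'+\partial_{l-1}g .
\end{equation}
So if $g$ has order $r$, then $g'$ is affine in $z^{(r+1)}$, with slope $\partial_rg$. Two remarks will be used repeatedly.

(R1) No nonempty list $\theta$ of independent functions on $T^\mu$ satisfies a system $\theta'=F(t,\theta)$. This follows by comparing orders in each $z_j$.

(R2) Suppose that a model is expressed through a list $q$ of independent functions and their derivatives. Then $q'$ has rank at least $2$ modulo $q$, and $q$ is a model if this rank is $2$. This follows by comparing differential dimensions.

\section{Rouchon's lemma and changes of ruling}

If the velocity surfaces of a model $Q$ are ruled, and $v$ labels the lines of a ruling, then $(q,v)$ is an equivalent affine model. We say that it is \emph{attached} to the ruling. Its distribution is spanned by $\partial_v$ and the direction of the line.

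\begin{stmt}{Lemma}\label{rouchon}
{\upshape\cite{Rou,Sluis}} Let $Q$ be a rational model of order $r$. If $Q$ is affine, then $\partial_rq\in\Delta$. Otherwise, the lines described by $q'$ as $z^{(r+1)}$ varies form a ruling of $\Sigma_q$. The attached model $Q^\sharp$ is rational of order $r$, and $\partial_r$ is not tangent to the fibres of $Q^\sharp\to Q$.
\end{stmt}
\begin{proof}
By \eqref{comm} these are lines in $\Sigma_q$, of direction $\partial_rq\neq0$. A surface that is not a plane contains finitely many lines through a generic point, so the line is a function of $(t,q,q')$. Take for $v$ one of its coordinates, which are rational of order at most $r$.
\end{proof}

We put $Q^\sharp=Q$ if $Q$ is affine.

Recall that a doubly ruled surface that is not a plane lies on a quadric in an affine $3$-space. If one ruling is parallel to a plane, the quadric is a paraboloid, and the other ruling is parallel to a second plane. The two planes meet along the \emph{axis}.

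Call a line $c\subset\Delta$ \emph{characteristic} if $[c,\Delta^1]\subset\Delta^1$. Suppose that $\Delta^1$ is not involutive. There is then at most one such line field. If there is one, its first integrals form a model $X/c$ equivalent to $X$. The planes $\Sigma_x$, for $x$ on a leaf of $c$, project to the lines of a \emph{first ruling} of the velocity surface of $X/c$. These lines are parallel to $\Pi_1=\Delta^1/c$, their directions span $\Pi_1$, and $X$ is attached to this ruling.

If $X/c$ has paraboloids as velocity surfaces, the second ruling gives a second plane field $\Pi_2$. For the model attached to the second ruling, $\Delta^1$ is the preimage of $\Pi_2$, and $\partial_v$ is characteristic. So that model is of Heisenberg type if and only if $\Pi_2$ is involutive.

From now on, $X$ is a rational affine model of order $r$, and $\ell\subset\Delta$ is the line spanned by $\partial_rx$. This line depends on the point of $T^\mu$, and need not be a function of $(t,x)$. We identify $X$ with a variety whose function field is the algebraic closure of $\bk(x)$ in $\bk\langle z\rangle$. Then $\Delta$, and $f$ modulo $\Delta$, are rational on $X$. When $z^{(r)}$ alone varies, $x$ describes an algebraic curve $C\subset X$ tangent to $\Delta$.

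\begin{stmt}{Lemma}\label{easy}
\emph{a)} If $\Delta$ is involutive, then $X$ is flat, or equivalent to a rational model with fewer states and lower order.

\emph{b)} If $\Delta^1$ is not involutive and $\ell$ is characteristic, then $X/\ell$ is a rational model of order $r-1$. The lines described by its velocity as $z^{(r)}$ varies do not belong to the first ruling.

\emph{c)} A system of Heisenberg type with at most four states and no autonomous element is flat.
\end{stmt}
\begin{proof}
a) Let $y$ be the first integrals of $\Delta$. Then $y'$ is a function on $X$; consider its rank along $\Delta$.

If the rank is $0$, then $y$ is empty by (R1), and $X$ is flat. If it is $1$, then $X$ is the product of $T^1$ and of the single-input system $y$, which is flat \cite{CLM}. (It is affine by the argument of lemma~\ref{rouchon}, and the quotient by its input field is an equivalent system with one state less.)

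Suppose that the rank is $2$, so that $y$ is a model equivalent to $X$. If $\ell$ is a function of $(t,x)$, its leaves are the curves $C$. If not, the curves $C$ through a generic point sweep out an algebraic surface, which is a leaf of $\Delta$. In both cases we obtain a foliation tangent to $\Delta$, with algebraic leaves containing the curves $C$. The Chow coordinates of the leaves give rational first integrals. These have order less than $r$ and determine $y$, so they form the required model.

b) The leaves of $\ell$ are the curves $C$, so the first integrals can be taken rational, of order less than $r$. Since $x$ is a function of $(t,q,q')$, their order is $r-1$. The position on the leaf labels the first ruling, and it varies with $z^{(r)}$.

c) With three states, let $\psi$ be any function with $\Delta\psi\ne0$. With four states, let $y$ be the first integral of $\Delta^1$ and put $\psi=y'$. Then $\Delta\psi\neq0$, since otherwise $\psi$ would be a function of $(t,y)$. Let $\eta$ be a further first integral of $\Delta\cap\ker d\psi$. On the leaves of $\Delta^1$ we have $\Delta=\ker(d\eta-\sigma\,d\psi)$, where $\sigma$ is the last coordinate. The equation $\eta'-\sigma\psi'=F(t,x)$ generically determines $\sigma$. So $(\psi,\eta)$, respectively $(y,\eta)$, is a flat output.
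\end{proof}

The next result treats the remaining case, in which $\ell$ need not be defined on $X$.

\begin{stmt}{Proposition}\label{hyp}
Suppose that $\Delta^1$ is not involutive and that $\ell$ is not characteristic. There is a rational model $Q$ of order $r-1$ with the following properties.

\emph{a)} Its velocity surfaces are open pieces of one-sheeted hyperboloids.

\emph{b)} The model $X^+=Q^\sharp$ is attached to one ruling. If $X^-$ is attached to the other, then $x$ is a function on $X^-$, and the projection $X^-\to X$ maps the distribution of $X^-$ isomorphically onto $\Delta$.

\noindent Moreover: \emph{c)} every first integral $\theta$ of $\Delta$ satisfies $\ell(\theta')=0$.
\end{stmt}
\begin{proof}
Let $\xi$ be one of the $x_i$ with $\partial_r\xi\ne0$. Let $q$ be a transcendence basis of the field generated by the Chow coordinates of $C$. These are rational functions of order less than $r$. Locally $C$ is a graph $x=Z(\xi;t,q)$, and the map $\delta q\mapsto Z_q\,\delta q$ is injective.

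All these curves are tangent to $\Delta$. Hence, for $J=Z_q\delta q$ or $J=\partial_t+Z_t+Z_q\delta q$, and for any form $\omega$ vanishing on $\Delta$,
\begin{equation}\label{var}
\frac{d}{d\xi}\,\omega(J)=d\omega(Z_\xi,J).
\end{equation}
It follows that
\begin{equation}\label{inj}
Z_q\delta q\in\Delta^1\ \text{ along } C\quad\Longrightarrow\quad\delta q=0 .
\end{equation}
Indeed, apply \eqref{var} to the forms vanishing on $\Delta^1$. Since $Z_\xi$ is not characteristic, we get $Z_q\delta q\in\Delta$. Now apply \eqref{var} to the forms vanishing on $\Delta$. Since $\Delta$ is not involutive, $Z_q\delta q$ is proportional to $Z_\xi$. Its $\xi$-component is zero, so it vanishes.

Fix a point of $T^\mu$, at which $z^{(r)}=\lambda_0$ and $\xi=\xi_0$. Let $\lambda=z^{(r)}$ vary, and regard it as a function of $\xi$ on $C$. Put
\[
J=\partial_t+Z_t+Z_q\,q'|_{\lambda=\lambda_0},\qquad K=Z_q\,\partial_{r-1}q .
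\]
By \eqref{comm}, the equation of the system reads
\[
J+(\lambda-\lambda_0)K\equiv f\pmod\Delta\qquad\text{along }C .
\]
Apply a form $\omega$ vanishing on $\Delta^1$, and differentiate using \eqref{var}. The form $d\omega(Z_\xi,\cdot)$ vanishes on $\Delta$, so
\[
\lambda_\xi\,\omega(K)=\frac{d}{d\xi}\omega(f)-d\omega(Z_\xi,f)=\omega(e),\qquad e:=[Z_\xi,f]\bmod\Delta^1 .
\]
The vector $e$ depends only on $(\xi,t,q)$. We have obtained
\begin{equation}\label{key}
K\equiv \frac{e}{\lambda_\xi},\qquad J\equiv f-g\,e\pmod{\Delta^1},\qquad g=\frac{\lambda-\lambda_0}{\lambda_\xi}.
\end{equation}
If $e$ were zero, \eqref{inj} would make $q'$ a function of $(t,q)$, against (R1). So $e\ne0$.

The fields $J$, $K$ and $f$ are rational along $C$ modulo $\Delta^1$, and $f-J\equiv(\lambda-\lambda_0)K$ with $K\not\equiv0$. Hence \emph{$\lambda$ is a rational function on $C$}. Since $x$ is also rational in $\lambda$, it is a birational parameter of $C$. Consequently the functions $\lambda$ obtained from all points with the same $(t,q)$ are Möbius transforms of one of them, $\nu(\xi;t,q)$. The vector field $(\lambda-\lambda_0)\partial_\lambda$ has a zero of slope $1$. Therefore
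\[
g=P(\nu)/\nu_\xi,\qquad P=P_0+P_1\nu+P_2\nu^2,\qquad P_1^2-4P_0P_2=1 .
\]

For fixed $(t,q)$, consider the vectors $q'$ satisfying the second congruence of \eqref{key} for some polynomial $P$ of degree at most $2$. They form an affine space, on which $q'\mapsto P$ is affine and, by \eqref{inj}, injective. The point $\xi_0$ is a simple zero of $g$, so $x$ is a function of $(t,q,q')$. By (R2), the actual velocities fill an open piece of the hyperboloid $P_1^2-4P_0P_2=1$. This proves a), and shows that $Q$ has order $r-1$.

The two rulings are given by $P(m)=0$, $P_\nu(m)=\pm1$. One of them is labelled by $\xi_0$, and its attached model is $X^-=(q,\xi)$. The lines of lemma~\ref{rouchon} belong to the other, because $\xi$ varies along them.

The distribution of $X^-$ projects into $\Delta$, and $\partial_\xi$ projects to $Z_\xi$. The direction of the line gives a variation $J_1=Z_q\delta q\equiv(\nu-m)^2e/\nu_\xi$, where $m=\nu(\xi_0)$. Suppose that $J_1(\xi_0)$ is proportional to $Z_\xi$, hence zero. By \eqref{var}, $\omega(J_1)$ vanishes to order $2$ at $\xi_0$ for all $\omega$ vanishing on $\Delta$. By \eqref{var} again, it vanishes to order $3$ for all $\omega$ vanishing on $\Delta^1$. This is false at a point where $e\neq0$, which proves b).

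Finally, take $\omega=d\theta$. By \eqref{var}, the function $d\theta(e)\,P(\nu)/\nu_\xi$ is constant along $C$ for every $P$ of degree at most $2$. So $0=d\theta(e)=Z_\xi(\theta')$, which is c).
\end{proof}

Let $n(m)$ be the vector on $Q$ corresponding to $(\nu-m)^2$. These vectors span a distribution $\cB$ of rank $3$, the direction of the $3$-space containing the hyperboloid. Let $f_0$ be the centre of the hyperboloid. Both $X^+$ and $X^-$ extend to systems on $Q\times\mathbf P^1$, with
\begin{equation}\label{pm}
\Delta=\langle\partial_m,n\rangle,\qquad\Delta^1=\langle\partial_m,n,n_m\rangle,\qquad f_\pm=f_0\pm\tfrac12n_m
\end{equation}
for a suitable choice of signs. Since $n_{mm}\notin\Delta^1$, the distribution $\Delta^1$ is not involutive and $\partial_m$ is not characteristic. The involutive closure of $\Delta$ is the preimage of that of $\cB$.

\begin{stmt}{Lemma}\label{exchange}
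\emph{a)} If $X^+$ has a characteristic line field, then $\cB$ is involutive.

\emph{b)} Suppose that $\cB$ is involutive and that $Q$ has at least four states. Let $\theta$ be the first integrals of $\cB$ and $c$ the characteristic line field of \eqref{pm}. Then $\theta'=F(t,q)$, with $nF\ne0$ and $cF\ne0$.

\emph{c)} Suppose in addition that $X^+/c$ has paraboloids as velocity surfaces, with $\Pi_2$ involutive. Then the same is true of $X^-/c$.
\end{stmt}
\begin{proof}
a) A characteristic field has the form $c=n+\kappa\partial_m$, and $[c,n_m]\in\Delta^1$ gives $[n,n_m]\in\cB$. As $m$ runs over an open set, the bivectors $n\wedge n_m$ span $\Lambda^2\cB$.

b) Here $\Delta$ is an Engel distribution on each leaf $\theta=\mathrm{const}$, so $c$ exists. The hyperboloid is parallel to $\cB$, so $\theta'=f_0\theta$ is a function $F$ of $(t,q)$. If $cF=nF$ vanished for an open set of $m$, then $\cB F=0$, against (R1).

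c) On $X^+/c$, the field $\Pi_1$ is a contact structure on the leaves $\theta=\mathrm{const}$. By b), $\Pi_2$ meets their tangent spaces only along the axis. Hence $\Pi_2$ has first integrals $\xi,y$ such that $\theta,\xi,y$ are independent. We get coordinates $(\theta,\xi,y,y_1,y_2)$ on $X^+$, with $c=\partial_{y_2}$ and axis $\partial_{y_1}$, in which the two systems \eqref{pm} read
\[
\theta'=F,\qquad y'-y_1\xi'=A,\qquad y_1'-y_2\xi'=B^\pm .
\]
The functions $F$ and $A$ are the same for both signs, because $n_m\in\Delta^1$.

The paraboloid of $X^+/c$ is parallel to $\Pi_1+\Pi_2$, on which $dy-y_1d\xi$ vanishes. So $A$ does not depend on $y_2$. Its second ruling lies in the planes $\xi'=\mathrm{const}$. So, for each value of $\xi'$, the point $(F,\,y_2\xi'+B^+)$ describes a line as $y_2$ varies. Since $F$ is not constant, it follows that $F$ and $B^+$ are affine in $y_2$.

Let $D$ be the multiple of $\partial_m$ with $D\xi=1$. Then $[D,f_0]$ is proportional to $D$, and the Lie derivative of $dy-y_1d\xi$ along $D$ is $dy_1-y_2d\xi$. Evaluating on $f_0=(f_++f_-)/2$ gives
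\[
\tfrac12(B^++B^-)=DA=A_\xi+y_1A_y+y_2A_{y_1}.
\]
So $B^-$ is also affine in $y_2$. Thus $X^-/c$ has paraboloids as velocity surfaces, with the same field $\Pi_2=\langle\partial_{y_1},F_{y_2}\cdot\partial_\theta\rangle$.

This holds near the value of $m$ used by $X^+$, and we must extend it along $\mathbf P^1$. The Taylor coefficients of the velocity surface of $X^-/c$ are obtained from $f_-$ and $\Delta$ by iterated brackets with $c$. They are therefore meromorphic on the connected manifold $Q\times\mathbf P^1$. That the surface lies on a quadric of a $3$-space is a rank condition on these coefficients. Cramer's rule then gives the quadric and $\Pi_2$ meromorphically. All the identities we have proved thus continue analytically.
\end{proof}

\section{Carrying out the descent}

\begin{proof}[Proof of th.~\ref{main}]
Apply the operation $\sharp$ to the given model, to get an affine model $X_0$ with $N$ states. Given $X_i$, stop if it is of Heisenberg type, or if lemma~\ref{easy}\,a) shows it to be flat. Otherwise we obtain a rational model $Q_i$ by one of three steps:

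(I) lemma~\ref{easy}\,a);\qquad (C) lemma~\ref{easy}\,b);\qquad (N) prop.~\ref{hyp}.

\noindent Put $X_{i+1}=Q_i^\sharp$. The order decreases at each step. It stays nonnegative, since the original system is expressed through each $X_i$ and its derivatives. So the process stops.

Steps (I) and (C) give an equivalent model with no more states. So does a step (N) in which $Q_i$ has three states: then $X_i^-$ has four states and $X_i$ at least four, so they coincide. If only such steps occur, we end with a flat model, or with a model of Heisenberg type with at most $N$ states. Lemma~\ref{easy}\,c) then concludes.

Otherwise, call \emph{large} a step (N) in which $Q_i$ has at least four states, and let $j$ be the first large step. The model $X_j$ is equivalent to $X_0$ and has at most $N$ states. It suffices to show that $X_j$ is equivalent to a model of Heisenberg type with no more states.

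\smallskip
i) \emph{For every step \upshape(N)\itshape, the distribution $\cB_i$ is involutive.} By \eqref{pm}, a step (N) is followed by a step (N) or (C). So every run of consecutive steps (N) is followed by a step (C). By lemma~\ref{exchange}\,a), the last $\cB_i$ of the run is involutive. By prop.~\ref{hyp}\,b), the rank of the involutive closure of $\cB_i$ does not decrease along the run. It is therefore always $3$.

\smallskip
ii) \emph{A large step $i$ is followed by a step \upshape(C)\itshape. After that, the process either stops at a model of Heisenberg type or makes another large step.}

On $X_{i+1}$, the line $\ell$ is not $\partial_m$, by lemma~\ref{rouchon}. So $\ell(\theta')\ne0$ by lemma~\ref{exchange}\,b), and prop.~\ref{hyp}\,c) excludes a step (N). Hence $Q_{i+1}=X_{i+1}/c$.

The velocity surfaces of $Q_{i+1}$ are not planes: the first ruling spans $\Pi_1\subset\ker d\theta$, while $\theta'$ varies. By lemma~\ref{easy}\,b) they are doubly ruled, hence paraboloids, and $X_{i+2}$ is attached to the second ruling.

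If $\Pi_2$ is involutive, the process stops. If not, the only characteristic line of $X_{i+2}$ is $\partial_v$, and $\ell\neq\partial_v$ by lemma~\ref{rouchon}. The next step is then (N). It is large, because $X_{i+2}$ has at least five states.

\smallskip
iii) \emph{Coming back.} Let $i\ge j$ be the last large step. By ii), $X_i^+/c$ has paraboloids as velocity surfaces, with $\Pi_2$ involutive. By lemma~\ref{exchange}\,c), so has $X_i^-/c$.

The involutive closure of the distribution of $X_i$ has rank at least $4$. By i) and prop.~\ref{hyp}\,b), it has rank exactly $4$, and $X_i^-\to X_i$ is a local isomorphism of Engel structures on the leaves. So $X_i$ has a characteristic line field $c$. We get a projection $X_i^-/c\to X_i/c$, which maps velocity surfaces onto velocity surfaces. There are two possibilities.

\begin{itemize}
\item The velocity surfaces of $X_i/c$ are planes. Then $X_i/c$ is affine. Its distribution is $\Pi_1$, a contact structure on leaves of dimension $3$, so it is of Heisenberg type.
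\item They are not planes. Then the projection is injective on the $3$-space of the paraboloid. So they are paraboloids, and $\Pi_2$ is involutive, being the image of an involutive distribution. The model attached to the second ruling is of Heisenberg type.
\end{itemize}

Suppose that $i>j$. By ii), $X_i/c$ is then $Q_{i-1}$, whose velocity surfaces are paraboloids. The model attached to its other ruling is $X_{i-1}$, which is not of Heisenberg type by \eqref{pm}. Both possibilities are excluded, so $i=j$. In either case, $X_j$ is equivalent to a model of Heisenberg type with no more states.

No construction introduces $t$ when $\bk=\R$ or $\C$. The argument applies inside any open subset of the domain, which gives the density.
\end{proof}

\section{A system with four states}

We need a second iteration of Rouchon's lemma for flat systems. In this section functions are real and may depend on $t$.

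\begin{stmt}{Lemma}\label{half}
Suppose that a system with flat output $(z_1,z_2)$ has a model $(w,v,y)$, where $w=(w_1,w_2)$, $v=w'$ and
\[
y'=\alpha_1w_1''+\alpha_2w_2''+\Lambda .
\]
Here $\alpha,\Lambda$ are functions of $(t,w,v,y)$, and $\vartheta=dy-\alpha\cdot dv$ is a contact form for fixed $(t,w)$. Let $k$ be the order of $w$, and suppose that $\partial_kw_1\ne0$. Put $p=\partial_kw_2/\partial_kw_1$ and $\sigma=v_1$.

\emph{a)} The slope $p$ is a function of $(t,w,v,y)$. So the curves described as $z^{(k+1)}$ varies are the leaves of a line field on the model.

\emph{b)} Each leaf has two infinitesimal variations $\delta_1,\delta_2$ among the leaves, fixing $t$ and $w$, such that $\vartheta(\delta_2)=\sigma\,\vartheta(\delta_1)\not\equiv0$ along it.
\end{stmt}
\begin{proof}
a) The function $y$ has order at most $k+1$, while $p$ and $h=v_2-p\sigma$ have order at most $k$. Let $Y(\sigma;t,w,h,p,\eta)$ be the general solution of $Y_\sigma=\alpha_1+p\alpha_2$, taken at $v=(\sigma,h+p\sigma)$. The equation $y=Y$ defines a function $\eta$ of order at most $k$. The system becomes
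\[
\eta'=Ah'+Bp'+E,\qquad A=\frac{\alpha_2-Y_h}{Y_\eta},\qquad B=\frac{\sigma\alpha_2-Y_p}{Y_\eta},
\]
where $E$ is a function of $(\sigma,t,w,h,p,\eta)$. Differentiating the equation of $Y$ gives $A_\sigma=\Omega$ and $B_\sigma=\sigma\Omega$, with
\[
Y_\eta\,\Omega=\partial_{v_1}\alpha_2-\partial_{v_2}\alpha_1+\alpha_1\partial_y\alpha_2-\alpha_2\partial_y\alpha_1\ne0 .
\]

As $z^{(k+1)}$ varies, $h'$, $p'$ and $\eta'$ are affine functions of $\sigma$. For $l\ge1$ put
\[
\varepsilon_l=\big(\partial_{k+l-1}w_2^{(l)}-p\,\partial_{k+l-1}w_1^{(l)}\big)/\partial_kw_1 ,
\]
so that $\varepsilon_1=(\partial_kh+\sigma\partial_kp)/\partial_kw_1$. Differentiating the equation for $\eta'$ twice in $\sigma$ gives
\[
\Omega\,(p'+2\varepsilon_1)+\Omega_\sigma\,(w_2''-pw_1'')+E_{\sigma\sigma}=0 .
\]
By \eqref{comm}, $\varepsilon_l=\varepsilon_1+(l-1)p'$. Hence
\begin{equation}\label{halfint}
\varepsilon_l-(l-\tfrac32)\,p'\quad\text{is a function of }(t,y,w,w',w'',p).
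\end{equation}

Since the system is flat, $p$ is a function of $t,y,w,\dots,w^{(l)}$. Take $l$ minimal, and suppose that $l\ge2$. From $\partial_{k+l}p=0$ we get
\[
\partial p/\partial w_1^{(l)}=-p\,\partial p/\partial w_2^{(l)},
\]
so that $\partial p/\partial w_2^{(l)}\neq0$. Then $\partial_{k+l-1}p=0$ expresses $\varepsilon_l$ as a function of $t,y,w,\dots,w^{(l)}$. As $l\ne\frac32$, \eqref{halfint} shows that $p'$ is a function of the same variables. But $p'$ depends on $w^{(l+1)}$, a contradiction.

b) Let $w,I_1,I_2$ be first integrals of the line field; they have order at most $k$. For fixed $(t,w)$, write $\vartheta=\beta_1dI_1+\beta_2dI_2$. The functions $\beta_1,\beta_2$ of $\sigma$ are linearly independent, because $\vartheta$ is contact. The system reads $\beta_1I_1'+\beta_2I_2'=G(t,w,I,\sigma)$.

As $z^{(k+1)}$ varies, $I'$ is affine in $\sigma$. Two points with the same state and different $I'$ thus give two distinct affine solutions of this equation. Their difference has the form $\sigma\delta_1-\delta_2$, with $(\delta_1,\delta_2)\ne0$. So $\vartheta(\delta_2)=\sigma\vartheta(\delta_1)$, and this is not identically zero by the independence of the $\beta_i$.
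\end{proof}

\begin{proof}[Proof of th.~\ref{sharp}]
\emph{The parametrization.} Consider
\begin{equation}\label{T0}
x'=\xi\eta'-\eta\xi',\qquad \tilde y'=\xi'\eta''-\eta'\xi'' .
\end{equation}
With $\chi=\eta'''/\eta'$ and $A=z_1'/\chi'$, this system is solved by
\[
\eta=z_2,\quad \xi=\frac{A'}{2\eta'},\quad x=A-\xi\eta,\quad \tilde y=z_1-\chi A-\xi'\eta'+2\xi\eta'' .
\]
These formulas can be inverted, so \eqref{T0} is flat.

Write $\xi+i\eta=\rho e^{i\theta}$, $R=\rho^2$ and $\omega=\theta'=x'/R$. For any curve with velocity $(U+ih)e^{i\psi}$,
\begin{equation}\label{frame}
\xi'\eta''-\eta'\xi''=Uh'-hU'+\psi'(U^2+h^2).
\end{equation}
Taking $\psi=\theta$, we see that $y=\tilde y-\rho\rho'\omega=\tilde y-R'x'/2R$ satisfies
\[
y'=\omega(\rho'^2-2\rho\rho'')+\rho^2\omega^3 ,
\]
which is \eqref{ex}. Conversely, \eqref{T0} is obtained from \eqref{ex} by adjoining $\theta$, with $\theta'=\omega$. So $R,x,y$ are rational in $z$ and parametrize \eqref{ex}. By (R1), $\omega$ is not the derivative of a function on the diffiety of \eqref{ex}.

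\smallskip
\emph{A moving frame.} Suppose from now on that $(z_1,z_2)$ is a flat output of \eqref{ex}. Lemma~\ref{half} applies to $w=(\rho,x)$, up to a permutation; let $k$ be the order of $w$. Define real functions $s,d$ by requiring that $|s+id|=\rho$ and that $(s+id)(\partial_k\rho+i\partial_kx/\rho)$ be positive. They have order at most $k$. By lemma~\ref{half}\,a), they are functions of $t$ and of the five states $\rho,\rho',x,x',y$. So are
\[
U+ih=(\rho'+i\rho\omega)\frac{s+id}\rho,\qquad e=x+sd,\qquad \hat y=\tilde y+Uh .
\]
Put $D=s^2+d^2$ and $a=\omega-(\arg(s+id))'$. We have just seen that $a\not\equiv0$. Using \eqref{frame},
\[
U=s'-ad,\qquad h=d'+as,\qquad e'=aD+2sd',\qquad \hat y'=2Uh'+a(U^2+h^2).
\]

By construction, $h$ has order at most $k$, and $U$ has order $k+1$. The functions $U,h',a$ are affine in $z^{(k+1)}$. So $\hat y$ has order at most $k$, and $\hat y'$ is affine in $z^{(k+1)}$ too. The vanishing of its cubic term shows that $a$ has order at most $k$. Hence $s$ has order $k$, while $d$ and $e$ have order less than $k$. The vanishing of its quadratic term shows that $b=h'+as'/2$ has order at most $k$. We obtain
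\begin{equation}\label{yhat}
\hat y'=(2b-a^2d)\,s'+a^3d^2+ah^2-2abd .
\end{equation}

Along the curves on which $z^{(k)}$ alone varies, we may use $s$ as a parameter. Then
\begin{equation}\label{ode}
h_s=-a/2,\qquad \hat y_s=2b-a^2d .
\end{equation}
Moreover $Dh=M$ and $Da=M_s$, where $M=d'(d^2-s^2)+e's$ and the derivative $M_s$ is taken with $d',e'$ fixed. If $(d',e')$ were constant along such a curve, \eqref{ode} would give $3DM_s=4sM$. This forces $M=0$, and so $a=0$. Thus $(d,e)$ has order exactly $k-1$.

\smallskip
\emph{The case $d\equiv0$.} We may assume that $s=\rho$. Then $e=x$, and \eqref{ode} shows that $\Gamma=h\sqrt s=x'/\sqrt s$ has order less than $k$. Equation \eqref{yhat} becomes
\[
\hat y'=4\Gamma'(x'/\Gamma)'+\Gamma^8/x'^5 .
\]
The first term is polynomial in $z^{(k)}$ and $z^{(k+1)}$. Its coefficient of $z^{(k+1)}$ is $\partial_k\hat y$. So $\hat y$ is polynomial in $z^{(k)}$, and then so is $\hat y'$. The second term is not, a contradiction.

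\smallskip
\emph{The case $d\ne0$.} Along a $z^{(k)}$-curve, $(d',e')$ describes a line. Take as parameter $\sigma$ on it the derivative of one of $d,e$ that has order $k-1$. Then
\[
M=H_0+\sigma H,\qquad H_0,H\in\mathcal H=\langle d^2-s^2,\ s\rangle,\qquad H\ne0 .
\]
The polynomial $H$ has degree $1$ or $2$, and its roots are real and simple. We may assume that $H>0$ near our point.

The Wronskian of two elements of $\mathcal H$ is a constant multiple of $D$. So $Ha-H_sh$ is a constant $\kappa$ along the curve. With $dL=ds/\sqrt H$, equation \eqref{ode} gives
\begin{equation}\label{sol}
2Hh_s+H_sh+\kappa=0,\qquad h=\frac{\Gamma-\kappa L/2}{\sqrt H},\qquad\sigma=\frac{Dh-H_0}{H},
\end{equation}
where $\Gamma$ is constant along the curve. We claim that there is a function $\gamma\not\equiv0$ on the curve with
\begin{equation}\label{claim}
\frac{d\gamma}{dL}=c_0+c_1\sigma,\qquad\frac{d(\sigma\gamma)}{dL}=c_2+c_3\sigma,\qquad c_i\text{ constants}.
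\end{equation}

The six functions $s,d,e,h,\hat y,U$ determine the five states and are functions of them, and only $U$ has order $k+1$. So there is exactly one relation $\Phi(t,s,d,e,h,\hat y)=0$. By \eqref{ode},
\begin{equation}\label{Phi}
\Phi_s-\tfrac12a\,\Phi_h+(2b-a^2d)\,\Phi_{\hat y}=0 .
\end{equation}
The derivatives of $s,d,e,h,\hat y$ are expressed through these functions and $s',a,b$. By (R2), $a$ and $b$ cannot both be functions of $t,s,d,e,h,\hat y$. This excludes the case $\Phi_{\hat y}=0$, $\Phi_h\ne0$, in which \eqref{Phi} would determine $a$, and $\Phi'=0$ would determine $b$. Two cases remain.

\smallskip
i) $\Phi_{\hat y}\ne0$. Then $b$ is a function of $(t,s,d,e,h,a)$, and $s,d,e,h,a$ are independent. They form a model as in lemma~\ref{half}, with $w=(d,e)$ and with $s$ in the role of $y$. Its equation is $h'+as'/2=b$. When $h$ is expressed through $s,d,d',e'$, the coefficient of $s'$ is $3a/2-2sh/D\ne0$. Its contact form is proportional to $dh+a\,ds/2$.

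By lemma~\ref{half}\,b), two variations at fixed $t,d,e,s$ satisfy $\delta_2h=\sigma\,\delta_1h\not\equiv0$. Varying the first equation of \eqref{sol} gives
\[
2H(\delta h)_s+H_s\,\delta h=-\delta\kappa+a\,\delta H-h\,\delta H_s .
\]
Since $\delta H\in\mathcal H$, the remark on Wronskians shows that the right side is affine in $\sigma$, with constant coefficients. So \eqref{claim} holds for $\gamma=\sqrt H\,\delta_1h$.

\smallskip
ii) $\Phi_{\hat y}=\Phi_h=0$, hence $\Phi_s=0$. The relation then involves only $t,d,e$. So $d,e$ are functions of $t$ and of one of them, $w_1$, with $\sigma=w_1'$. The coefficients of $H_0$ and $H$, and $\kappa$, depend only on $(t,w_1)$. Thus \eqref{sol} defines a function $\Gamma$ of order less than $k$, and expresses $h$, $a$ and $\sigma$ through $(t,w_1,\Gamma,s)$, with $\sigma_s\neq0$. Moreover
\[
b=h_t+h_{w_1}\sigma+\Gamma'/\sqrt H .
\]
By \eqref{yhat}, the functions $w_1,\Gamma,s,b,\hat y$ form a model as in lemma~\ref{half}, with $w=(w_1,\Gamma)$. Its contact form is $d\hat y-(2b-a^2d)\,ds$.

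By lemma~\ref{half}\,b), two variations at fixed $t,w,s$ satisfy $\delta_2\hat y=\sigma\,\delta_1\hat y\not\equiv0$. By \eqref{ode}, $(\delta\hat y)_s=2\,\delta\Gamma'/\sqrt H$, and $\Gamma'$ is affine in $\sigma$ along each curve. So \eqref{claim} holds for $\gamma=\delta_1\hat y$.

\smallskip
\emph{Conclusion of the proof.} Continue \eqref{sol} and \eqref{claim} analytically to a root of $H$ at which $\Gamma-\kappa L/2\ne0$. Such a root exists. If $\deg H=1$, this is because $h$ is not constant. If $\deg H=2$, it is because $h\not\equiv0$ and $L$ takes different values at the two roots.

Normalize $L$ to vanish at this root. Then $L$ is a local parameter, and $\sigma$ has a pole of order $3$ in $L$. The second equation of \eqref{claim} gives $\sigma\gamma=O(L^{-2})$, so $\gamma=O(L)$. The first then gives $c_1=0$ and $\gamma=c_0L$, with $c_0\ne0$. Returning to the second, we get
\[
\sigma=c_4L^{-3}+c_5,\qquad c_4\ne0 .
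\]
If $\deg H=2$, then $L$ is transcendental over $\C(s,\sqrt H)$, and by \eqref{sol} $\sigma$ is a polynomial in $L$ over this field. If $\deg H=1$, then $s$ and $H$ are constant multiples of $L^2$, and the odd part of $\sigma$ is a nonzero multiple of $(s^2+d^2)L^{-3}$. Both cases are contradictory, so \eqref{ex} is not flat. The affine form has the same diffiety.
\end{proof}

\section*{Conclusion}

For real rational parametrizations with two inputs, exogenous and endogenous linearization agree up to three states, and not beyond. In every state dimension, a rationally parametrizable two-input system that is not flat has a model of Heisenberg type.

Three questions are not settled here. First, we do not know whether th.~\ref{main} holds for algebraic or analytic parametrizations. In that setting $z^{(r)}$ need not be a birational parameter on $C$, and the proof of prop.~\ref{hyp} fails. Second, the flat outputs we obtain are analytic, and we have not shown that they can be chosen algebraic. Third, th.~\ref{sharp} concerns real flat outputs, so the optimality of the bounds over $\C$ is not proved.

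\end{document}
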